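# Hidden Spillover: Sharp Bounds on the Interference That Average Spillover Effects Cannot Detect

Claude

*Autonomous unpublished manuscript*

## Abstract

Average and conditional spillover effects compare outcome distributions across assignments, whereas design-based restrictions on interference concern individual potential outcomes. We determine how far apart these two descriptions can be. Suppose that the joint distribution of the outcomes in any set of clusters depends only on the treatments in that set. We show that the data can nevertheless prove that, asymptotically, one quarter of all sender–receiver pairs have a nonzero spillover. This occurs with binary outcomes, clusters of polylogarithmic size, and all average and conditional spillover effects equal to zero. The constant 1/4 is optimal. For general dense estimand weights, the optimal value is half the weight of a minimum feedback arc set. A single Bernoulli experiment can certify this hidden spillover, with no assumption on the interference. Even when the distributions show no spillover between any of the $N$ units, an average treatment can be forced to change $N/\mathrm{polylog}(N)$ outcomes.

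## 1 Introduction

In many experiments, treating one person can change what happens to another. A common way to keep such experiments tractable is to assume *partial interference*: units fall into clusters, and treatments act only within their own cluster (Hudgens and Halloran, 2008). Weaker assumptions let treatments act anywhere, provided that interference is sparse (Sävje et al., 2021) or fades with distance (Leung, 2022).

Under partial interference, Fang and Forastiere (2025) write a broad class of spillover estimands as weighted sums of dyadic effects. A dyadic effect is the effect of one unit's treatment (the *sender*) on another unit's outcome (the *receiver*). Their class includes a version of the average indirect effect of Hu et al. (2022), as well as effects conditional on the sender's covariates. Their inference is design-based, so the potential outcomes are held fixed.

Two questions lie behind this kind of analysis. First, do dyadic effects account for the spillover that an experiment can reveal? Second, can potential outcomes be held fixed at no cost? If clusters do not affect one another's outcome distributions, one might expect partial interference to hold, at least approximately, after conditioning on suitable noise variables. We show that both answers are negative, by the largest possible margin.

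Three lines of work are closely related. The first detects or bounds interference without modeling it. Aronow (2012) and Athey et al. (2018) test whether the outcomes of focal units respond to other units' treatments. Choi (2024) uses contrasts between exposure levels to bound the number of affected units from below. These methods draw their power from changes in outcome distributions. The spillover studied here produces no such change.

The second line concerns Bell's (1964) inequality. Popescu and Rohrlich (1994) give a two-party distribution in which neither input affects the other party's marginal, although every deterministic explanation needs such an effect. Robins et al. (2015) connect Bell's inequality to interference between treatments, and Chaves et al. (2015) quantify the causal influence needed for two parties. The existence of hidden spillover is due to this literature. For many parties, Barrett et al. (2007), Bravyi et al. (2018) and Balliu et al. (2025) show that classical explanations can require long-range dependence or large circuit depth. Our question is how many outcomes a typical treatment must change. To our knowledge, no earlier result with polylogarithmically many outcome bits per party forces this number to be of the order of the population size.

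The third line studies the stability of randomized algorithms. Stability can be measured by coupling outputs on two inputs at a time (Varma and Yoshida, 2021), or by sharing randomness across all inputs (Kumabe and Yoshida, 2023). Potential outcomes correspond to the second notion, and our construction separates the two.

The paper makes four contributions. First, we find the exact asymptotic maximum of the spillover that can be hidden under partial interference in distribution (Theorems 1 and 2). Second, we show that one experiment can certify it (Theorem 3). Third, we show that hidden spillover never forces the cluster-robust variance bound to fail (Proposition 2). Fourth, we obtain a nearly maximal gap when the distributions show no spillover even within clusters (Theorem 4).

Section 2 gives the setup and Section 3 the estimands. Sections 4 and 5 state the results, and Section 6 concludes. Proofs are in the appendices.

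## 2 Setup

There are $K$ clusters $\mathcal N_1,\dots,\mathcal N_K$ of $n$ units each, and $N=Kn$. We use $i,j$ for units and $a,b$ for clusters. The treatments $Z_j$ are independent Bernoulli$(1/2)$ variables. We write $z^j$ for the assignment $z$ with its $j$th entry flipped.

A *schedule* of potential outcomes is any map $Y:\{0,1\}^N\to[0,1]^N$. The experiment reveals $(Z,Y(Z))$. Let $z_a$ and $Y_a$ denote the subvectors for cluster $a$. Partial interference says that $Y_a(z)$ depends only on $z_a$. We do not assume it.

A *response law* is a family $Q=(Q_z)$ of finitely supported distributions on $[0,1]^N$, one for each assignment. A random schedule, independent of $Z$, is *compatible* with $Q$ if $Y(z)\sim Q_z$ for every $z$. Repeating the experiment on independently drawn populations identifies $Q$ and nothing more. The following condition is the distributional counterpart of partial interference. In physics it is called no-signaling.

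**Assumption 1 (Partial interference in distribution).** For every set $A$ of clusters, the law of $(Y_a)_{a\in A}$ under $Q_z$ depends only on $(z_a)_{a\in A}$.

Throughout, $C$ denotes an absolute constant that may change from line to line.

## 3 Estimands

The effect of sender $j$ on receiver $i$ at assignment $z$ is
$$D_{ij}(z)=Y_i(z_j=1,z_{-j})-Y_i(z_j=0,z_{-j}).$$
Let $S_{ij}$ be estimand weights with $S_{ii}=0$, scaled so that $0\le S_{ij}\le N^{-2}$.

**Definition 1 (Average spillover effect).** For a hypothetical assignment mechanism $\alpha$, let $\tau_S(\alpha)=\sum_{i,j}S_{ij}\,\mathbb E_\alpha D_{ij}(Z)$.

This is the estimand of Fang and Forastiere (2025), with dyads allowed to cross clusters. Their conditional effects restrict the weights to senders with a given covariate value. To measure the amount of spillover, we remove the signs.

**Definition 2 (Gross spillover effect, GSE).** Let $G_S(z)=\sum_{i,j}S_{ij}|D_{ij}(z)|$. Its sharp lower bound under a response law is
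$$\underline G_S(Q)=\inf\ \mathbb E\,G_S(Z),$$
where the infimum is over random schedules compatible with $Q$.

Thus $\underline G_S(Q)$ is the spillover that every explanation of the data must contain. Effects that could merely be present, and cancel on average, do not count toward it.

**Proposition 1.** *For binary outcomes, let $\mu_i(z)=Q_z(Y_i=1)$. Then*
$$\underline G_S(Q)\ge\sum_{i,j}S_{ij}\,\mathbb E|\mu_i(Z)-\mu_i(Z^j)|,$$
*with equality if the outcomes are independent under each $Q_z$.*

The proof is in Appendix A. With independent outcomes, dyadic contrasts therefore exhaust the evidence. With dependent outcomes they need not.

**Example 1 (Popescu and Rohlrich, 1994).** Take two units, let $Y_1$ be a fair coin, and let $Y_1+Y_2=z_1z_2$ modulo 2. Both outcomes are fair coins under every assignment. Without interference, $Y_1(z_1)+Y_2(z_2)$ would have an even sum over the four assignments, whereas $z_1z_2$ has an odd sum. So some spillover is forced. In a population of such pairs, however, only a fraction $O(1/N)$ of dyads need be affected.

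Our bounds depend on the weights through one quantity.

**Definition 3 (Feedback weight).** Let $s_{ab}=\sum_{j\in\mathcal N_a}\sum_{i\in\mathcal N_b}S_{ij}$ and
$$F(S)=\min_{\prec}\sum_{a\prec b}s_{ab},$$
where $\prec$ ranges over linear orders of the clusters. This is the minimum weight of a feedback arc set in the directed graph with weights $s_{ab}$.

**Example 2 (Average pairwise spillover).** Let $S_{ij}=N^{-2}$ for $i\ne j$. Then $F(S)=(K-1)/(2K)$. For binary outcomes, $N^2G_S(z)$ counts the dyads with a nonzero effect.

**Example 3 (Conditional pairwise spillover).** Let $S_{ij}=N^{-2}\mathbf 1\{X_j=x\}$ for $i\ne j$, and let $\rho_a$ be the share of cluster $a$ with covariate value $x$. Ordering clusters by increasing $\rho_a$ gives $F(S)=K^{-2}\sum_{a<b}\min(\rho_a,\rho_b)$.

## 4 Bounds for the gross spillover effect

### 4.1 Sharp bounds under partial interference in distribution

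Under Assumption 1, $Q_z$ and $Q_{z^j}$ can be coupled to agree outside the cluster of $j$. No comparison of these two distributions gives evidence of spillover between clusters. Compatibility, however, requires one coupling for all assignments at once. We first bound the cost of that requirement.

**Theorem 1 (Upper bound).** *If outcomes are binary and $Q$ satisfies Assumption 1, then*
$$\underline G_S(Q)\le \tfrac12F(S)+1/K .$$

The proof is in Appendix A. It generates the clusters in order and redraws every later cluster whenever an earlier treatment changes. Our main result is that this crude construction cannot be improved.

**Theorem 2 (Sharpness).** *For all sufficiently large $K$, all $n\ge(\log K)^{20}$ and all weights $S$, there is a response law $Q$ with binary outcomes such that:*

*(a) every outcome is a fair coin under every assignment;*

*(b) Assumption 1 holds exactly;*

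*(c) $\underline G_S(Q)\ge\frac12F(S)-C/\log K$.*

The proof is in Appendix C. By (a), every compatible random schedule has $\mathbb E\,\tau_{S'}(\alpha)=0$ for all weights $S'$ and all $\alpha$. Expected direct effects vanish too. Yet for the weights of Example 2, Theorems 1 and 2 give
$$\sup_Q\ \underline G_S(Q)\longrightarrow \frac14 ,$$
where the supremum is over binary response laws satisfying Assumption 1. Under the extremal law, flipping one randomly chosen treatment must change, on average, at least $(1/4-o(1))N$ outcomes.

**Remark 1.** The difficulty lies in the small cluster size, which is asymptotically within the range $n=O(K^{1/5})$ considered by Fang and Forastiere (2025). A cluster with $n$ binary outcomes can record only $n$ bits about other treatments. It must nonetheless react to a constant fraction of them.

**Remark 2.** For the weights of Example 2, $\mathbb E\,G_S(Z)\to0$ under the sparsity condition of Sävje et al. (2021). The same holds under approximate neighborhood interference (Leung, 2022) when neighborhoods of fixed radius have size $o(N)$. No choice of noise variables therefore turns the law in Theorem 2 into potential outcomes satisfying either condition.

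The construction is a coordination problem. Each cluster's outcomes encode a label, which records a summary of that cluster's treatments. The clusters form a sparse graph, and adjacent labels must be compatible. Compatibility is loose enough for any cluster to adapt to new treatments on its own. It is also strict enough that, on small sets of assignments, one label on each edge nearly determines the other. Any schedule thus orients the edges, and sensitivity to a treatment travels along directed paths. We choose a graph in which every orientation connects almost all pairs.

### 4.2 Inference for the GSE

Under Assumption 1, the outcomes of a fixed set of focal clusters are independent of the other treatments, given their own. Randomization tests that redraw those other treatments have no power beyond their level. Hidden spillover can still be established from one experiment.

**Theorem 3 (Certification).** *In Theorem 2, there is also a set $\mathcal C$ of possible data $(z,y)$ such that:*

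*(a) $Q_z\{y:(z,y)\in\mathcal C\}\ge1-1/K$ for every $z$;*

*(b) for every fixed schedule $Y$,*
$$\mathbb E\Big[\mathbf 1\{(Z,Y(Z))\in\mathcal C\}\,\big(\tfrac12F(S)-G_S(Z)\big)_+\Big]\le \frac{C}{\log K}.$$

The proof is in Appendix C. Part (b) is purely design-based. Suppose an analyst reports $G_S(Z)\ge\frac12F(S)-\delta$ whenever the data lie in $\mathcal C$. By Markov's inequality, the probability of a false report is at most $C/(\delta\log K)$, whatever the interference. Part (a) says that under $Q$ the report is almost always made.

**Remark 3.** Random schedules are not essential to the contrast with average effects. Appendix C gives a fixed schedule whose data always lie in $\mathcal C$, although $\mathbb E D_{ij}(Z)=0$ for every $i$ and $j$.

### 4.3 Inference for the average spillover effect

Let the weights be supported within clusters. The Horvitz–Thompson counterpart of the dyadic estimator of Fang and Forastiere (2025) is
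$$\hat\tau=\sum_aT_a,\qquad T_a=2\sum_{i,j\in\mathcal N_a}S_{ij}(2Z_j-1)Y_i .$$
It is unbiased for $\tau_S(1/2)$ under every schedule. Let $\hat V=\sum_a(T_a-\bar T_{-a})^2$ be the leave-one-out cluster-robust variance estimator, where $\bar T_{-a}$ is the mean over the other clusters.

**Proposition 2.** *If $Q$ satisfies Assumption 1, some compatible random schedule satisfies $\mathbb E(\hat\tau-\tau_S(1/2))^2\le\mathbb E\hat V$.*

The proof is in Appendix A. Under Assumption 1, data can refute partial interference, but they cannot refute this variance bound. The proposition does not say that the bound holds for every compatible schedule.

## 5 Bounds when no spillover appears in distribution

Theorem 2 allows a treatment to affect the joint law of the outcomes in its own cluster. We can remove this effect as well, at a polylogarithmic cost.

**Theorem 4.** *For arbitrarily large $N$, there is a response law whose outcomes take at most $(\log N)^C$ values in $[0,1]$, such that:*

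*(a) for every set $A$ of units, the law of $(Y_i)_{i\in A}$ depends only on $(z_i)_{i\in A}$;*

*(b) every compatible random schedule satisfies*
$$\frac1N\sum_j\sum_{i\ne j}\mathbb E|D_{ij}(Z)|\ge\frac{N}{(\log N)^C}.$$

The proof is in Appendix C. The left side in (b) never exceeds $N$. For a population of pairs as in Example 1, it can be kept below one.

## 6 Conclusion and discussion

Restrictions on interference stated for distributions and for potential outcomes are not interchangeable, even approximately. Under partial interference in distribution, the largest gross spillover that binary data can establish is asymptotically half the feedback weight of the estimand. All of it can be invisible to average and conditional spillover effects.

These are worst-case results. The extremal law is artificial, the exponent 20 is not optimized, and we do not claim that the mechanism arises in field experiments. The additive errors also make Theorem 2 uninformative for sparse weights. Two questions remain open. One is whether a constant fraction of dyads can be forced to interfere when outcomes are binary and clusters are bounded. The other is which standard models of social interaction exclude hidden spillover.

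## Appendix A. Proofs of Propositions 1 and 2 and Theorem 1

**Proof of Proposition 1.** The inequality is Jensen's inequality for each dyad. For independent outcomes it is attained by $Y_i(z)=\mathbf 1\{U_i\le\mu_i(z)\}$, with independent uniform $U_i$. ∎

**Proof of Theorem 1.** Number the clusters in an order attaining $F(S)$. By Assumption 1, the conditional law of $Y_a$ given $Y_{<a}$ under $Q_z$ depends only on $z_{\le a}$. For each $a$ and each value of $z_{\le a}$, draw $Y_a(z_{\le a})$ from this law, given the outcomes already drawn for $z_{<a}$. Use a fresh independent seed for every draw. The resulting schedule is compatible with $Q$.

Let $j\in\mathcal N_a$ and $i\in\mathcal N_b$. If $b<a$, then $D_{ij}=0$. If $b>a$, condition on $Y_{<a}(z)$. Then $Y_i(z)$ and $Y_i(z^j)$ are independent, because they use disjoint seeds. They have the same conditional law, by Assumption 1 applied to $\{1,\dots,a-1,b\}$. So they differ with probability at most $1/2$. Dyads within clusters have total weight at most $1/K$. ∎

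**Proof of Proposition 2.** Let $q_z$ be the quantile function of $\hat\tau$ under $Q_z$, and let $U$ be uniform. Draw each $Y(z)$ from $Q_z$ conditioned on $\hat\tau=q_z(U)$. This schedule is compatible with $Q$. Let $Z^{(a)}$ redraw the treatments of cluster $a$. Unbiasedness and the inequality of Efron and Stein (1981) give
$$\mathbb E(\hat\tau-\tau_S(1/2))^2\le\tfrac12\sum_a\mathbb E\big(q_Z(U)-q_{Z^{(a)}}(U)\big)^2 .$$

The quantile coupling minimizes mean squared distance, so any other coupling bounds the $a$th term. Take the one that redraws $(Z_a,Y_a)$ from its conditional law given $(Z_{-a},Y_{-a})$. By Assumption 1, $Z_a$ is independent of $(Z_{-a},Y_{-a})$. Hence, given the two assignments, the two outcome vectors have laws $Q_Z$ and $Q_{Z^{(a)}}$. The $a$th term, including the factor $1/2$, is therefore at most
$$\mathbb E\,\mathrm{var}(T_a\mid Z_{-a},Y_{-a})\le\mathbb E(T_a-\bar T_{-a})^2 .\qquad∎$$

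## Appendix B. The coordination problem

Assume that $K$ is large, and set
$$\ell=\lceil\log_2K\rceil,\quad d=2\ell^4,\quad\lambda=18\ell^4,\quad m=\ell^6,\quad B=4^{m+1},$$
$$\varepsilon=2^{-d}(4K^32^dB^d)^{-(d+1)},\qquad M=\varepsilon^{-4}.$$
Cluster $a$ has an *input* $x_a\in\{0,1\}^m$. Labels lie in $\mathcal V=\{0,1\}^m\times\{1,\dots,M\}$, and $\mathcal V_{x_a}$ denotes the labels with first component $x_a$. Put $t=\lceil\log_2|\mathcal V|\rceil+3\ell+1$, so that $t=O(\ell^{14})$.

### B.1 The graph

The next proof combines two standard techniques: ball growing in directed graphs (Seymour, 1995) and pruning to obtain expansion (see, e.g., Friedman and Krivelevich, 2021).

**Lemma 1.** *There is a graph $H$ on the clusters, of maximum degree at most $d$, with the following property. For every set $W$ of clusters and every orientation of $H[W]$, there is a linear order of $W$ in which all but $CK^2/\ell$ pairs $a\prec b$ have a directed path from $a$ to $b$ of length at most $3\ell^3$.*

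*Proof.* Let $u=\lceil K/\ell^3\rceil$, and include each edge independently with probability $\ell^4/K$. With probability tending to one, all degrees are at most $d$ and

(E) any two disjoint sets of at least $u$ vertices are joined by an edge.

Indeed, (E) fails with probability at most $(e\ell^3)^{2u}e^{-u\ell}$. Fix such a graph, a set $W$ and an orientation.

*Step 1: pieces.* We claim that after deleting at most $\ell^{-2}|W|\log_2|W|\le K/\ell$ vertices, the rest can be split into an ordered list of pieces with two properties. Edges between different pieces point forward. Within a piece, each vertex reaches every other by a path in $W$ of length at most $2\ell^3$.

Use induction on $|W|$. If all directed distances are at most $2\ell^3$, take one piece. Otherwise some out-ball and some in-ball of radius $\ell^3$ are disjoint, so one has at most $|W|/2$ vertices. Suppose it is the out-ball; the other case is symmetric.

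Let $O_k$ be the concentric out-ball of radius $k$. Since $(1+\ell^{-2})^{\ell^3}\ge K$, some $k<\ell^3$ has $|O_{k+1}\setminus O_k|\le\ell^{-2}|O_k|$. Delete this layer. No edge leads from $O_k$ to $W\setminus O_{k+1}$. Apply induction to both sets and list the pieces of $O_k$ last. The number of deleted vertices is at most
$$\ell^{-2}\big\{|O_k|+|O_k|\log_2(|W|/2)+(|W|-|O_k|)\log_2|W|\big\}=\ell^{-2}|W|\log_2|W| .$$

*Step 2: pruning.* Let $A,A'$ be disjoint with $|A'|\ge5u$. We claim that after removing fewer than $u$ vertices from $A$, every remaining set $T$ with $|T|\le u$ has at least $2|T|$ neighbors in $A'$.

Remove a largest $X\subseteq A$ that has $|X|\le2u$ and at most $2|X|$ neighbors in $A'$. If $|X|\ge u$, then (E) gives $X$ more than $4u$ neighbors in $A'$, a contradiction. So $|X|<u$, and the claim follows from maximality applied to $X\cup T$.

*Step 3: paths.* Order the retained vertices piece by piece, and put the deleted ones last. Cut the retained vertices into consecutive blocks $I_1,I_2,\dots$ of size $s=\lfloor K/\ell^2\rfloor\ge6u$, ignoring a remainder. For $q\ge p+4\ell+2$, consider the chain of $2\ell+2$ blocks
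$$I_p,\ I_{p+2},\ \dots,\ I_{p+4\ell},\ I_q .$$
We show that, after excluding fewer than $u$ vertices from each of $I_p$ and $I_q$, every remaining pair is joined by a short directed path.

Suppose a piece meets two consecutive blocks of the chain. It then contains a whole block strictly between $I_p$ and $I_q$. By (E), fewer than $u$ vertices of $I_p$, and fewer than $u$ of $I_q$, lack a neighbor in that block. All other pairs are joined through the piece in at most $2\ell^3+2$ steps.

Otherwise, all edges between consecutive blocks of the chain point forward. Starting at the $(\ell+1)$st block and moving toward $I_p$, use Step 2 to prune each block against the already pruned next block. Each surviving vertex of $I_p$ then reaches at least $\min(2^\ell,u)=u$ vertices of the $(\ell+1)$st block. Symmetrically, each surviving vertex of $I_q$ is reached from at least $u$ vertices of the $(\ell+2)$nd block. Property (E) completes a path of length $2\ell+1$.

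The pairs not covered number at most
$$K(K/\ell+s)+K(4\ell+2)s+2K^2u/s\le CK^2/\ell.\qquad∎$$

### B.2 Compatible labels and their law

For each edge $\{a,b\}$ of $H$, we declare certain pairs $(v_a,v_b)\in\mathcal V^2$ *compatible*. Let $\kappa_{ab}(v_a,v_b)$ equal $B$ for compatible pairs and $0$ otherwise. A labeling of a set $W$ of clusters is *valid for* $x$ if $v_a\in\mathcal V_{x_a}$ for all $a\in W$ and all adjacent labels are compatible.

**Lemma 2.** *The compatible pairs can be chosen so that the following hold.*

*(a) Given an edge and at most $4^m$ of its compatible pairs, each pair can be assigned to one of its two entries, called its owner, so that no label at either endpoint owns more than $2t$ pairs.*

*(b) For every cluster $b$, input $x_b$, set $J$ of neighbors of $b$, and labels $(v_a)_{a\in J}$,*
$$\Big|\frac1M\sum_{v\in\mathcal V_{x_b}}\prod_{a\in J}\kappa_{ab}(v_a,v)-1\Big|\le\varepsilon .$$

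*Proof.* Declare each pair on each edge compatible independently with probability $1/B$.

For (a), view the compatible pairs of an edge as a bipartite graph on $2|\mathcal V|$ labels. For $p\le2\cdot4^m=B/2$, the probability that some $p$ labels span at least $tp$ pairs is at most
$$(2|\mathcal V|)^p\Big(\frac{ep}{tB}\Big)^{tp}\le(2|\mathcal V|2^{-t})^p\le K^{-3p}.$$
With probability tending to one, this occurs for no $p$ and no edge. Every nonempty collection of at most $4^m$ pairs then has a label that appears in at least one and at most $2t$ of them. Give that label its pairs, remove them, and repeat.

In (b), the $M$ summands are independent, lie in $[0,B^d]$, and have mean one. Since $B^{2d}\le1/\varepsilon$, Hoeffding's inequality bounds each failure probability by $2e^{-2/\varepsilon}\le2e^{-K}$. There are at most $K2^m(|\mathcal V|+1)^d=\exp(\ell^{O(1)})$ conditions, so a union bound completes the proof. ∎

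We next turn the approximate balance in (b) into an exact version of Assumption 1, by allowing a rare blank label $\bot$. The inclusion–exclusion device is similar to that of Shearer (1985).

**Lemma 3.** *There are laws $P_x$ on $(\mathcal V\cup\{\bot\})^K$ whose marginal on any set $W$ of clusters depends only on $x_W$. Under $P_x$, the labeling is valid for $x$ with probability at least $1-1/K$.*

*Proof.* Let $\theta=1-K^{-2}$. All labels $v_a$ below range over $\mathcal V_{x_a}$. For a set $T$ of clusters, put
$$\omega(v_T)=(\theta/M)^{|T|}\prod_{ab\in H[T]}\kappa_{ab}(v_a,v_b).$$
For $A\subseteq W$, give the labeling that equals $v_A$ on $A$ and $\bot$ on $W\setminus A$ the mass
$$P^W_x(v_A)=\sum_{A\subseteq T\subseteq W}(-1)^{|T\setminus A|}\sum_{v_{T\setminus A}}\omega(v_T).$$
For $b\in W\setminus A$, separating the terms with $b\in T$ shows that
$$P^W_x(v_A)+\sum_{v_b}P^W_x(v_A,v_b)=P_x^{W\setminus\{b\}}(v_A).$$
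These signed measures are therefore marginals of one another, have total mass one, and depend only on $x_W$. Each cluster is blank with mass $K^{-2}$, and incompatible labelings have mass zero. It remains to prove nonnegativity.

Let $h_b(v)=\prod_a\kappa_{ab}(v_a,v)$, where $a$ ranges over the neighbors of $b$ in $A$. Let $\mathbb E$ average over independent uniform labels on $W\setminus A$. By Lemma 2(b),
$$\gamma_b:=1-\theta\,\mathbb Eh_b\ge1/(2K^2).$$
Expanding $\kappa=1+(\kappa-1)$ on the edges inside $W\setminus A$ gives
$$P^W_x(v_A)=\omega(v_A)\Big(\prod_{b\in W\setminus A}\gamma_b\Big)\Big\{1+\sum_{E\ne\emptyset}\frac{(-\theta)^{|U_E|}\,\Phi(E)}{\prod_{b\in U_E}\gamma_b}\Big\}.$$
Here $E$ ranges over sets of edges of $H[W\setminus A]$, $U_E$ is the set of their endpoints, and
$$\Phi(E)=\mathbb E\Big[\prod_{b\in U_E}h_b\prod_{bc\in E}(\kappa_{bc}-1)\Big].$$

Let $p=|U_E|$. Choose at least $p/(d+1)$ vertices of $U_E$ with no edge of $E$ between them, and condition on the other labels. For each chosen vertex, expand the factors $\kappa-1$ that involve it. This gives at most $2^d$ averages, each within $\varepsilon$ of one, with signs summing to zero. Each chosen vertex thus contributes at most $2^d\varepsilon$ in absolute value. There are at most $dp$ other factors, each bounded by $B$. Hence
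$$|\Phi(E)|\le B^{dp}(2^d\varepsilon)^{p/(d+1)}=(4K^32^d)^{-p}.$$
At most $(K2^d)^p$ sets $E$ have $p$ endpoints. The sum over $E\neq\emptyset$ is therefore at most $\sum_{p\ge2}2^{-p}=1/2$ in absolute value. ∎

### B.3 Propagation of sensitivity

The next lemma is the core of the lower bound. It holds for every rule that selects valid labelings.

Let $W$ be a set of clusters, let $\Omega=(\{0,1\}^m)^W$, and let $\Omega_0\subseteq\Omega$. Suppose that for each $x\in\Omega_0$ we are given a labeling $V(x)$ of $W$ that is valid for $x$. An *$a$-line* is a subset of $\Omega$ on which all inputs other than $x_a$ are fixed.

For $x\in\Omega_0$, let $\nu_{ab}(x)$ count the points $x'\in\Omega_0$ on the $a$-line through $x$ with $V_b(x')=V_b(x)$. Call $(a,b)$ *sensitive at $x$* if $\nu_{ab}(x)\le2^\lambda$. A line has $2^m$ points, and $\lambda/m\to0$.

**Lemma 4.** *For all but at most $|\Omega|/K$ points $x\in\Omega_0$, there is a linear order of $W$ in which all but $CK^2/\ell$ pairs $a\prec b$ are sensitive at $x$.*

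*Proof.* Put $\Gamma=K^6$. Fix an edge $\{b,c\}$ of $H[W]$ and clusters $a,a'\in W$, possibly equal. Call $x\in\Omega_0$ *bad* for this choice if
$$\nu_{ac}(x)>\Gamma\nu_{ab}(x)\quad\text{and}\quad\nu_{a'b}(x)>\Gamma\nu_{a'c}(x).$$

Fix all inputs other than $x_a$ and $x_{a'}$. The resulting slice has at most $4^m$ points. Use Lemma 2(a) to assign owners to the pairs $(V_b,V_c)$ occurring in it.

Consider first the bad points whose pair is owned by $V_c$. Take an $a$-line in the slice, and let $T\subseteq\Omega_0$ be a level set of $V_c$ on that line. The bad points of this type in $T$ use at most $2t$ values of $V_b$. By the first inequality, each such value occurs at fewer than $|T|/\Gamma$ points of $\Omega_0$ on the line. So they form at most a fraction $2t/\Gamma$ of $T$.

The same argument on $a'$-lines handles pairs owned by $V_b$. Hence at most $4t|\Omega|/\Gamma$ points are bad for this choice. Summing over all choices gives at most $4tK^4|\Omega|/\Gamma\le|\Omega|/K$ points.

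Now let $x$ be bad for no choice. For each edge $\{b,c\}$, either $\nu_{ac}(x)\le\Gamma\nu_{ab}(x)$ for every $a$, or the same holds with $b$ and $c$ exchanged. Orient the edge $b\to c$ in the first case and $c\to b$ otherwise.

We have $\nu_{aa}(x)=1$, since a valid label records its own input. A directed path from $a$ to $b$ of length at most $3\ell^3$ therefore gives
$$\nu_{ab}(x)\le\Gamma^{3\ell^3}\le2^\lambda .$$
Lemma 1 supplies the required order. ∎

## Appendix C. Proofs of Theorems 2–4

### C.1 The response law

Split each cluster into $r=\lfloor n/m\rfloor$ ordered *rows* of $m$ units and a remainder. Let $x_a(z)\in\{0,1\}^m$ be the sum modulo 2 of the treatment vectors of its rows.

Let $s^h_{ab}$, $F^h$ and $G^h$ be the versions of $s_{ab}$, $F(S)$ and $G_S$ that keep only senders in row $h$ of each cluster. For a uniformly random split, $s^h_{ab}$ has mean $(m/n)s_{ab}$ and standard deviation at most $\sqrt m\,n/N^2$. We may therefore fix a split with
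$$\sum_{h,a,b}|s^h_{ab}-(m/n)s_{ab}|\le m^{-1/2}.$$
It follows that
$$\sum_hF^h\ge F(S)-m/n-m^{-1/2}.\tag{1}$$

Put $w_{ij}=N^2S_{ij}\in[0,1]$. For each cluster $b$, choose codewords $c(v)\in\{-1,1\}^{\mathcal N_b}$, $v\in\mathcal V$, such that the vectors $\pm c(v)$ are all distinct and
$$\Big|\sum_{i\in\mathcal N_b}w_{ij}w_{ij'}c_i(v)c_i(v')\Big|\le\frac n{\ell^2}\qquad\text{for all }j,j'\text{ and }v\ne v'.\tag{2}$$
Independent random signs work. By Hoeffding's inequality, they fail with probability at most $2K(N^2+1)|\mathcal V|^2e^{-n/(2\ell^4)}$. This is below one, because $\log|\mathcal V|=O(\ell^{14})$ and $n\ge(\log K)^{20}$.

Write $\sigma_i=2Y_i-1$. To define $Q_z$, draw labels $V\sim P_{x(z)}$. If $V_b\ne\bot$, set $\sigma_b=\xi_b\,c(V_b)$ for an independent fair sign $\xi_b$. Otherwise, fill cluster $b$ with independent fair signs.

Let $\mathcal C$ consist of the data for which $\sigma_b=\pm c(v_b)$ in every cluster, for some labeling $v$ valid for $x(z)$. This labeling is unique. The signs $\xi_b$ give Theorem 2(a). Lemma 3 gives Theorem 2(b) and Theorem 3(a).

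### C.2 Proofs of Theorem 3(b), Theorem 2(c) and Remark 3

We need a standard fact about small subsets of the cube.

**Lemma 5.** *Let $\mathbf A$ be the adjacency matrix of $\{0,1\}^m$. If $|T|\le2^\lambda$, then $\|\mathbf A\mathbf 1_T\|^2\le2\lambda m|T|$.*

*Proof.* The matrix $\mathbf A^{2\lambda}$ is positive semidefinite, so its entries are at most its common diagonal value. That value counts closed walks and is at most $(2\lambda-1)!!\,m^\lambda\le(\lambda m)^\lambda$. Jensen's inequality in an eigenbasis gives
$$\frac{\langle\mathbf 1_T,\mathbf A^2\mathbf 1_T\rangle}{|T|}\le\Big(\frac{\langle\mathbf 1_T,\mathbf A^{2\lambda}\mathbf 1_T\rangle}{|T|}\Big)^{1/\lambda}\le|T|^{1/\lambda}\lambda m\le2\lambda m.\qquad∎$$

**Proof of Theorem 3(b).** Fix a schedule and a row index $h$. Condition on all treatments outside row $h$ of each cluster. The remaining treatments correspond bijectively to a uniform $x\in\Omega$, with $W$ the set of all clusters. Flipping a sender in row $h$ flips one bit of $x$. Let $\Omega_0$ be the set where the data lie in $\mathcal C$, and let $V(x)$ be the decoded labeling.

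On $\Omega_0$ we have $\sigma_i(z)=\pm1$. Therefore
$$|D_{ij}(z)|=\tfrac12\{1-\sigma_i(z)\sigma_i(z^j)\},$$
whatever the value of $\sigma_i(z^j)\in[-1,1]$. For $a\ne b$, define
$$R_{ab}=\mathbf 1\{x\in\Omega_0,\ (a,b)\text{ sensitive}\}\sum_{j\in\text{row }h\text{ of }a}\Big|\sum_{i\in\mathcal N_b}w_{ij}\sigma_i(z)\sigma_i(z^j)\Big|.$$
Since $s^h_{ab}\le(m/n)K^{-2}$, every $x\in\Omega_0$ outside the exceptional set of Lemma 4 satisfies
$$G^h\ge\frac{F^h}2-\frac{Cm}{n\ell}-\frac1{2N^2}\sum_{a\ne b}R_{ab}.\tag{3}$$

We bound the mean of $R_{ab}$ on each $a$-line. The points of the line at which $(a,b)$ is sensitive split into level sets $T$ of $V_b$, each of size at most $2^\lambda$.

Group the terms of $\sum_xR_{ab}(x)$ by the flipped point $x'$. Let $J$ be the set of senders $j$ such that flipping $j$ at $x'$ gives a point $x'^{\,j}$ in one of these level sets. For $j\in J$, put
$$\mathbf u_j=\big(w_{ij}\sigma_i(x'^{\,j})\big)_{i\in\mathcal N_b}.$$
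Let $e(x')=\sum_T(\mathbf A\mathbf 1_T)(x')^2$. This counts the ordered pairs in $J$ that lead to the same label.

For suitable signs, Cauchy–Schwarz and (2) give
$$\sum_{j\in J}|\langle\mathbf u_j,\sigma_b(x')\rangle|\le\sqrt n\,\Big\|\sum_{j\in J}\pm\mathbf u_j\Big\|\le n\sqrt{e(x')+m^2/\ell^2}.$$
By Lemma 5, the mean of $e(x')$ on the line is at most $2\lambda m=36m^2/\ell^2$. Thus $\mathbb ER_{ab}\le7nm/\ell$.

The exceptional set has probability at most $1/K$, and $F^h\le m/n$. Inequality (3) now yields
$$\mathbb E\big[\mathbf 1_{\mathcal C}\,(F^h/2-G^h)_+\big]\le\frac{Cm}{n\ell}.$$
Sum over the $r\le n/m$ rows, and use $G_S\ge\sum_hG^h$ and (1). ∎

**Proof of Theorem 2(c).** Apply Theorem 3(b) to each realization of a compatible random schedule. With Theorem 3(a), this gives
$$\mathbb EG_S(Z)\ge\tfrac12F(S)(1-1/K)-C/\log K.\qquad∎$$

**Proof of Remark 3.** For each $x$, fix a valid labeling $V(x)$, which exists by Lemma 3. In each cluster $b$, take two units $j_1,j_2$ of the first row and set
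$$\sigma_b(z)=(-1)^{z_{j_1}+z_{j_2}}\,c\big(V_b(x(z))\big).$$
The data always lie in $\mathcal C$. Given any unit $j$, one of $j_1,j_2$, together with the unit in the same position of the second row, forms a pair not containing $j$. Flipping this pair preserves $x(z)$ and $z_j$ and negates $\sigma_b$. Hence $\mathbb E[\sigma_i\mid Z_j]=0$ for all $i$ and $j$. ∎

### C.3 Proof of Theorem 4

We replace the codewords by polynomial secret sharing (Shamir, 1979).

*Construction.* Let $k=(20mt)^2$. Each cluster consists of $m$ blocks of $2k+1$ units, so $n=m(2k+1)=\ell^{O(1)}$. The $p$th bit of $x_a(z)$ is now the majority treatment in block $p$.

Take a field $\mathbb F$ with $2k+1\le|\mathbb F|\le4k+2$, and give the units of each block distinct evaluation points. Identify $\mathbb F$ with a grid in $[0,1]$ of spacing $1/|\mathbb F|$. Embed $\mathcal V\cup\{\bot\}$ in $\mathbb F^t$.

Draw $V\sim P_{x(z)}$. In each cluster, draw $m$ uniform shares in $\mathbb F^t$ conditioned to sum to $V_a$. For block $p$, form a polynomial of degree less than $k+t$. Its top $t$ coefficients are the $p$th share, and its other $k$ coefficients are independent and uniform. A unit with the majority treatment has as its outcome the value of this polynomial at its point. The other units have independent uniform outcomes.

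*Proof of (a).* It suffices to show that flipping $z_j$ preserves the law of all outcomes other than $Y_j$. This is immediate if no majority changes.

If a majority changes, the other $2k$ units of the block are evenly split. Any $k$ evaluations of the polynomial are uniform and independent of the share. So these $2k$ outcomes are uniform and independent of all shares and of the other blocks. The remaining $m-1$ shares of the cluster are uniform and independent of the labels. Finally, the law of the other clusters does not depend on $x_a$, by Lemma 3.

*Proof of (b).* Call a cluster *readable* if each of its block majorities has at least $k+t$ members. Its label can then be recovered from its treatments and outcomes by interpolation. A cluster is unreadable with probability at most $2mt/\sqrt{2k+1}\le1/10$, independently across clusters. Let $W$ be the set of readable clusters.

Take a compatible random schedule. Condition on the schedule and on each block's treatment vector up to complementation. This determines $W$. Condition also on the inputs outside $W$. The input $x_W$ is then uniform and determines $Z$.

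Let $\Omega_0$ be the set where the recovered labeling of $W$ is valid. Unconditionally, $x_W\in\Omega_0$ with probability at least $1-1/K$. By Lemma 4, the expected number of sensitive pairs $(a,b)$ with $a\ne b$ is at least
$$0.81\binom K2-\frac{CK^2}{\ell}.$$

Let $Z^{[a]}$ complement each block of cluster $a$ independently with probability $1/2$. This preserves $W$ and redraws $x_a$ uniformly. Unconditionally, the new input lies outside $\Omega_0$ with probability at most $1/K$. For a sensitive pair $(a,b)$, it lies in $\Omega_0$ with $V_b$ unchanged with probability at most $2^{\lambda-m}$.

For $b\ne a$, a change in $V_b$ moves some outcome of cluster $b$ by at least $1/|\mathbb F|$. Hence, for large $K$,
$$\sum_{a\ne b}\mathbb E\|Y_b(Z)-Y_b(Z^{[a]})\|_1\ge\frac{K^2}{3|\mathbb F|}.$$

Pass from $Z$ to $Z^{[a]}$ one treatment at a time. The set of flipped treatments is independent of $Z$, so every intermediate assignment is uniform. By the triangle inequality, the left side is at most $\sum_j\sum_{i\ne j}\mathbb E|D_{ij}(Z)|$. Therefore
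$$\frac1N\sum_j\sum_{i\ne j}\mathbb E|D_{ij}(Z)|\ge\frac{N}{3n^2|\mathbb F|}\ge\frac N{(\log N)^C}.\qquad∎$$
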